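# Nearly Instance-Optimal Metric Clustering Against Noise-Tolerant Competitors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many distance evaluations $k$-median and $k$-means need on a given dataset of $n$ points, as opposed to the worst case. Our benchmark is a competitor that knows the whole metric in advance. It must cluster a shuffled list containing every point twice, using distances that are accurate only up to a fixed constant factor. We show that one algorithm nearly matches every such competitor on every metric. If a competitor reaches cost $V$ with $T\ge n$ queries, $k$ centers and a $t/n$ fraction of outliers, then our algorithm reaches cost $O(V)$ with $\tilde O(T/\epsilon^3)$ exact queries, $k$ centers and $(1+\epsilon)t$ outliers. Without outliers the running time is also $\tilde O(T)$, and for any constant target approximation ratio the algorithm can find $T$ by itself. We also obtain a one-round distributed algorithm for randomly partitioned data. Here $\tilde O$ hides factors polylogarithmic in $n$ and the aspect ratio.

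## 1 Introduction

When a large dataset is clustered, most of the time goes into evaluating distances. In general metrics the worst case is well understood: about $nk$ evaluations are necessary and sufficient for a constant approximation [MP02]. This bound is discouraging when $k$ is large, and it says little about any particular dataset.

Chen, Sadeqi Azer and Zhang [CSZ18] found a case where the natural bound is pessimistic. Their summary for clustering with $t$ outliers has $O(k\log n+t)$ points, yet it is built in time $\tilde O(nk)$ instead of $\tilde O(n(k+t))$. They grow balls around random samples and leave the last $O(t)$ points unclustered. So some points are much more expensive to place than others, and it pays to give up on the expensive ones. In this paper we ask how far this idea goes. *Can one algorithm choose the points to give up on so well that it is nearly as fast as possible on every dataset?*

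Let $(X,d)$ be a metric space with $n\ge2$ points, in which distinct points are at distance in $[1,\Delta]$ for a known $\Delta$. The notation $\tilde O$ hides powers of $\log(n\Delta)$.

**Definition 1 ($(k,t)$-median/means).** Let $p=1$ for median and $p=2$ for means. The value $\mathsf{OPT}_{k,t}$ is the minimum of $\sum_{x\in X\setminus O}d(x,C)^p$ over $C,O\subseteq X$ with $|C|\le k$ and $|O|\le t$. We write $\mathsf{OPT}_k$ for $\mathsf{OPT}_{k,0}$. For a weighted graph $G$ on $X$, the value $\mathsf{OPT}_{k,t}(G)$ is the same minimum for the shortest-path metric $d_G$.

**Computation Model.** Our algorithms learn $d$ through exact unit-cost distance queries. They must output centers, outliers, and an assignment of the other points to centers. We compare them with algorithms designed for the particular dataset.

**Definition 2 (Competitor).** Let $D=2^{15}$ and $T\ge n$. A *$T$-competitor* is a randomized algorithm with unlimited computation that knows $(X,d)$, $k$, $t$ and $p$.

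- Its input is $2n$ labels, two placed at each point of $X$. The placement is unknown to it.
- It makes at most $T$ queries. A query on labels placed at $x$ and $y$ returns $\delta(x,y)$, where $\delta$ is a symmetric function with $d\le\delta\le Dd$.
- It outputs at most $k$ center labels and at most $2t$ outlier labels, and assigns every non-outlier label to a center label. Its cost is half the sum of the $p$-th powers of the true assignment distances.

We let $\mathsf{BEST}_{k,t}(T)$ be the least $V$ such that some $T$-competitor has cost at most $V$ with probability at least $1/2$, for every placement and every $\delta$.

The doubled instance has the same empirical distribution and the same optimum as $X$. The two handicaps are meant to remove shortcuts that come only from having memorized $X$. With exact answers, the digits of one distance may identify both endpoints. Without doubling, the case $k=n-1$ is a search for the closest pair, and the competitor may know where to look.

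**Our Contributions.** The following results hold for every metric, with high probability.

1. *Every query budget* (Theorem 1). In time $\tilde O(T/\epsilon^3)$ we build a graph $G$ of queried distances with
$$\mathsf{OPT}_{k,\lfloor(1+\epsilon)t\rfloor}(G)=O(\mathsf{BEST}_{k,t}(T))$$
for all $k$, $t$ and $p$ at once. A constant approximation on $G$ needs no further queries. It takes near-linear time for $t=0$ and polynomial time for $t>0$.

2. *No budget needed when $t=0$* (Theorem 2). Given $k$ and $\alpha\ge1$, we compute an $O(\alpha)$-approximation with $k$ centers. The time is $\tilde O(T+\alpha^2n)$ for every $T$ at which some competitor achieves ratio $\alpha$.

3. *Distributed summaries* (Theorem 3). Suppose a $T$-competitor can cluster $X$ with $m$ centers at cost $V$, and the data are split randomly among $s$ sites. Then one round of $O(s(k+\log n)+t+m)$ points, with time $\tilde O(T/s)$ per site, gives $k$ centers and $t$ outliers of cost $O(\mathsf{OPT}_{k,t}+V)$.

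As an illustration, the second algorithm runs in time $\tilde O(\sum_i i\,n_i)$ when the optimal clusters have sizes $n_1\ge n_2\ge\cdots$. It runs in near-linear time when the optimal centers have bounded doubling dimension, whatever the dimension of the other points. It is not told about either structure.

The main idea is that the algorithm gives up on points only when most of them can be packed into large, nearly equilateral sets. The same sets then define an oracle that defeats every competitor. This oracle need not satisfy the triangle inequality. We do not know whether Theorem 1 holds if $\delta$ is required to be a metric.

**Related Work.** Sublinear-time metric clustering goes back to Indyk [Ind99]. Mettu and Plaxton [MP02] introduced the successive sampling used in [CSZ18] and proved the $\Omega(nk)$ lower bound; see also [BCIS05]. Grunau and Rozhoň [GR22] gave worst-case time and query bounds for bicriteria clustering with outliers. Guha, Li and Zhang [GLZ17] studied the distributed problem using the two-level framework of [GMMMO03].

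Faster algorithms are known under structural assumptions. Near-linear time is possible in doubling metrics [CFS21], in partially doubling instances [DHPSY26], and on sparse graphs [Tho05, FNRS26]. Building a spanner and then clustering the graph is also a known strategy [JJLL25]. These bounds concern classes of inputs. We know of no earlier clustering algorithm with a matching lower bound on each individual metric.

Instance optimality was studied by Fagin, Lotem and Naor [FLN03] and by Afshani, Barbay and Chan [ABC17]. Comparing with the worst case over a constant-factor neighborhood of the instance, as we do, follows work in statistical estimation such as [FMST24].

We borrow several tools. Our hierarchy of pivots is a partial version of the navigating nets of Krauthgamer and Lee [KL04]. Nearly equilateral sets appear in black-box lower bounds for nearest neighbor search [KL05], and Gottlieb and Krauthgamer [GK13] remove such sets to extract a low-dimensional subset. Our stopping rule uses the radii of Mettu and Plaxton [MP03]. Their sum estimates the facility location cost [BCIS05], and Bhattacharya et al. [BCGLP24] combined such radii with Lagrangian relaxation to estimate the $k$-median value.

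## 2 Preliminaries

A *scale* is a power of two between $1$ and $r_0=2^{\lceil\log\Delta\rceil}$. "With high probability" (w.h.p.) means with probability $1-n^{-c}$ for any desired constant $c$. The table lists the main notation.

| Symbol | Meaning |
|---|---|
| $L$ | number of scales |
| $\kappa$ | a large constant times $\log(n\Delta)$ |
| $X_r$ | points still active at scale $r$ |
| $\pi_r(x)$ | pivot of $x\in X_r$, within distance $r$ of $x$ |
| $P_r$ | points given up at scale $r$ |
| $\rho(x)$ | $r$ if $x\in P_r$, and $0$ if $x$ is never given up |
| $F_{\ge r}$ | $\bigcup_{r'\ge r}F_{r'}$, for any family indexed by scales |

We use three known results.

**Lemma 1 (Chernoff bound).** If $Y$ is a sum of independent Bernoulli variables, then $\Pr[Y>2\mathbf E[Y]+\beta]\le e^{-\beta/3}$ for all $\beta>0$.

**Lemma 2 ([FNRS26, Theorem 1.3]; [Tho05] for $p=1$).** Given $k$ and a connected weighted graph $G$ with $M$ edges, one can find w.h.p. $k$ centers of cost $O(\mathsf{OPT}_k(G))$ in time $\tilde O(M)$.

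One shortest-path computation then gives the assignment and its cost, so the success probability can be boosted by repetition.

**Lemma 3 (Bipoint rounding [JV01]).** If $k=ak_1+bk_2$ with $k_1<k_2\le n$, $a,b\ge0$ and $a+b=1$, then $\mathsf{OPT}_k\le10(a\,\mathsf{OPT}_{k_1}+b\,\mathsf{OPT}_{k_2})$.

*Proof.* We recall the argument in order to cover $p=2$. Take optimal center sets $C_1,C_2$ of sizes $k_1,k_2$. Let $C'\subseteq C_2$ have size $k_1$ and contain a nearest point of $C_2$ to each point of $C_1$. Open $C_1$ with probability $a$, and $C'$ otherwise. Independently, open $k-k_1$ random points of $C_2\setminus C'$. A point at distances $d_1,d_2$ from $C_1,C_2$ has expected cost at most $ad_1^p+bd_2^p+ab(2d_1+d_2)^p\le10(ad_1^p+bd_2^p)$. ∎

## 3 The Summary Construction

Our summary is the graph $G$ of all queried pairs, weighted by their distances. It does not depend on $k$, $t$ or $p$.

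### 3.1 The Algorithm

Algorithm 1 goes through the scales from large to small. At scale $r$ it attaches each active point $x$ to a sampled pivot $\pi_r(x)$ within distance $r$. Call $x,y\in X_r$ *$r$-adjacent* if $d(\pi_r(x),\pi_r(y))\le6r$. At scale $r$, only $2r$-adjacent points are ever compared.

Each scale runs in stages $h=2,4,8,\dots$, and stage $h$ spends $\tilde O(h/\eta)$ queries per point. Within a stage we grow balls around samples taken at increasing rates. If a neighborhood would receive too many samples, all of its remaining points are deferred to the next stage. When the next stage would exceed the budget, we give up on the deferred points.

**Algorithm 1: Explore$(X,B,\eta)$**, for $B\ge n$ and $0<\eta\le1/4$.

```
 1  X_{r0} ← X; choose one point as π_{r0}(x) for all x; query these pairs
 2  for r = r0/2, r0/4, ..., 1:
 3     for each pivot v of scale 2r, let N(v) denote
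          { x ∈ X_{2r} : d(v, π_{2r}(x)) ≤ 12r }
 4     P ← X_{2r};  h ← 2
 5     while P ≠ ∅ and h|P| ≤ 4B:                              (stage h)
 6        U ← P;  P ← ∅
 7        for w = 2^⌈log n⌉, ..., 4, 2, 1:                     (phase w)
 8           for each pivot v of scale 2r in turn:
                if |U ∩ N(v)| > hw/η, move U ∩ N(v) from U to P
 9           S ← each point of U independently with prob. min{1, κ/w}
10           for each x ∈ U: query x against S ∩ N(π_{2r}(x));
                if the nearest of these is within distance r,
                make it π_r(x) and delete x from U
11        h ← 2h
12     P_r ← P;  X_r ← X_{2r} \ P_r
13     query all pairs of pivots of scale r that are 2r-adjacent
14  return the graph G of all queried pairs
```

Phase $w=1$ samples all of $U$ and so empties it. Nothing is deferred once $h\ge n$, so each scale has $O(\log n)$ stages. For $x,y\in X_r$, the triangle inequality gives
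$$d(x,y)\le4r\ \Longrightarrow\ x,y\text{ are }r\text{-adjacent}\ \Longrightarrow\ d(x,y)\le8r.\tag{1}$$
Hence $r$-adjacent points are $2r$-adjacent. In particular, Line 13 finds all pairs of pivots within distance $6r$, and this determines the sets $N(v)$ for the next scale.

### 3.2 The Analysis

Our main result is the following.

**Theorem 1.** Let $T\ge n$ and $0<\epsilon\le1$. Put $q=\lceil2/\epsilon\rceil$, $\eta=1/(3q+3)$ and $B=256T/\eta^2$. W.h.p., Algorithm 1 runs in time $\tilde O(T/\epsilon^3)$, and for all $k\ge1$, $t\ge0$ and $p\in\{1,2\}$,
$$\mathsf{OPT}_{k,\lfloor(1+\epsilon)t\rfloor}(G)\le4\cdot64^p\cdot\mathsf{BEST}_{k,t}(T).$$

**Corollary 1.** W.h.p. we can find $k$ centers and an assignment of cost $O(\mathsf{BEST}_{k,0}(T))$ in time $\tilde O(T)$. With $\tilde O(T/\epsilon^3)$ queries and polynomial time, we can find $k$ centers, at most $(1+\epsilon)t$ outliers and an assignment of cost $O(\mathsf{BEST}_{k,t}(T))$.

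*Proof.* For the first claim, apply Lemma 2 to $G$. For the second, apply to $d_G$ the polynomial-time constant approximation for $(k,t)$-median/means of [KLS18]. Since $d\le d_G$, the true cost is at most the cost in $G$. ∎

The proof of Theorem 1 rests on the following object.

**Definition 3 (Obstruction).** An *$r$-crowd* is a set of at least two points whose pairwise distances lie in $(r,28r]$. A *$B$-obstruction* is a family of disjoint sets $F_r\subseteq X$, one for each scale. Each nonempty $F_r$ must be a disjoint union of $r$-crowds of a common size $h_r$, with $h_r|F_r|>B$.

Since $|F_r|\ge h_r$, every nonempty $F_r$ has more than $\sqrt B$ points. Lemma 4 shows that almost all the points we give up on form an obstruction. Lemma 5 shows that every competitor fails on almost all of an obstruction. We then convert the competitor's solution into a solution in $G$.

For $x\ne y$, let $\hat d(x,y)=8r$, where $r$ is the least scale at which $x$ and $y$ are adjacent. Let $\hat d(x,x)=0$.

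**Lemma 4 (upper bound).** For all $x,y\in X$,
$$d(x,y)\le d_G(x,y)\le\hat d(x,y)\le16\max\{d(x,y),\rho(x),\rho(y)\}.\tag{2}$$
W.h.p. there is a $B$-obstruction with $F_r\subseteq P_r$ and $|F_r|\ge(1-\eta)|P_r|$ for all $r$, whose crowd sizes are powers of two.

*Proof.* If $x,y$ are $r$-adjacent, then $G$ contains the path $x,\pi_r(x),\pi_r(y),y$, of length at most $8r$. Now let $x\neq y$, and let $\mu\ge1$ be the maximum in (2). If $\mu\ge r_0$, then $\hat d(x,y)\le8\mu$. Otherwise, the least scale $r>\mu$ is at most $2\mu$. Both points lie in $X_r$, and they are $r$-adjacent by (1). This proves (2).

Next we claim that at the start of phase $w$, each $x\in U$ has at most $w$ points of $U$ within distance $r$. This is trivial in the first phase of a stage. Suppose $x$ has more than $w/2$ such points at Line 9. Then one of them is sampled, except with probability $e^{-\kappa/2}$. By (1) that sample lies in $N(\pi_{2r}(x))$, so $x$ is deleted. A union bound proves the claim for all phases.

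Suppose $P_r\ne\emptyset$, and let $h$ be the last stage executed at scale $r$. Then $P_r$ is the disjoint union of the batches moved by Line 8 in that stage. A batch $Y$ moved in phase $w$ lies within distance $14r$ of a pivot, so its diameter is at most $28r$. By the claim, greedy selection finds an $r$-crowd of size $h$ in any subset of $Y$ with more than $hw$ points. We can therefore remove crowds until at most $hw<\eta|Y|$ points remain.

Let $F_r$ be the union of the removed crowds. The loop ended because $2h|P_r|>4B$, so $h|F_r|>B$. ∎

Inequality (2) lets us replace a center by a suitable member of its cluster.

**Fact 1.** Let $c$ be any point, let $A\subseteq X$ be nonempty, and put $\mu(x)=\max\{d(x,c),\rho(x)\}$. If $c'$ minimizes $\mu$ over $A$, then $d_G(x,c')\le32\mu(x)$ for all $x\in A$.

Indeed, $d(x,c')\le2\mu(x)$ and $\rho(c')\le\mu(x)$.

We turn to the competitor. Fix an obstruction and a solution of the doubled instance. Call $x\in F_r$ *dark* if every assignment between two distinct labels, at least one of which is placed at $x$, has length more than $r/2$. Thus each label at a dark point is an outlier, or is a center assigned to itself, or travels more than $r/2$.

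**Lemma 5 (lower bound).** Let $(F_r)$ be a $B$-obstruction with $B\ge256T/\eta^2$. For all $k,t,p$, the doubled instance has a solution with at most $k$ center labels, at most $2t$ outlier labels and cost at most $\mathsf{BEST}_{k,t}(T)$, in which at least $(1-2\eta)|F_r|$ points of every $F_r$ are dark.

We first construct an oracle that hides the position of a point within its crowd, at all scales at once.

**Claim 1.** There is a symmetric $\delta$ with $d\le\delta\le Dd$ such that the following hold for every scale $r$.

- (a) Let $H$ be a crowd of $F_r$ and let $y\in X$. With at most two exceptions, all $x\in H$ have $d(x,y)>r/2$ and share one value of $\delta(x,y)$.
- (b) Let $H,H'$ be crowds of $F_r$, possibly equal. With at most $h_r$ exceptions, all $(x,y)\in H\times H'$ have $d(x,y)>r/2$ and share one value of $\delta(x,y)$.

*Proof.* Choose an anchor in each crowd. For $x\in F_r$, let $r_x=r$ and let $\bar x$ be the anchor of its crowd. For all other points, let $r_x=0$ and $\bar x=x$. Thus $d(x,\bar x)\le28r_x$. For $r_x\ge r_y$, define $\delta(x,y)=\delta(y,x)$ by the first rule that applies:

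1. If $d(x,y)\le r_y/2$, use $d(x,y)$.
2. If $r_x>112r_y$ and $d(x,\bar y)\le r_x/2$, use $d(x,\bar y)+28r_y$.
3. Otherwise use $d(\bar x,\bar y)+28(r_x+r_y)$.

When $r_x=r_y$, Rule 2 never applies and the other rules are symmetric. The triangle inequality gives $\delta\ge d$. Under Rule 2 we have $\delta\le d+56r_y\le113d$. Under Rule 3 we have $\delta\le d+112r_x$, and either $r_x\le112r_y<224d$ or $d>r_x/2-28r_y>r_x/4$. So $\delta\le(1+112\cdot224)d\le Dd$.

A ball of radius $r/2$ contains at most one point of $H$. For (a), let the exceptions be the points of $H$ within $r/2$ of $y$ or of $\bar y$. If $r_y\le r$, all other $x\in H$ fall under Rule 3. If $r_y>r$, the roles of $x$ and $y$ are exchanged. Rule 1 then fails for the other $x$, and Rules 2 and 3 depend on $x$ only through $\bar x$ and $r$.

For (b), let the exceptions be the pairs at distance at most $r/2$. There are at most $h_r$ of them, and all other pairs fall under Rule 3. ∎

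*Proof of Lemma 5.* Name the labels $(x,1)$ and $(x,2)$ for $x\in X$. For each crowd $H$ and each $i\in\{1,2\}$, place the labels $H\times\{i\}$ on $H$ by an independent uniform permutation. Place every other label at its own point.

Run an optimal $T$-competitor with the oracle of Claim 1. At the end, let it also query each label against its assigned center, if the two are distinct. It makes at most $T+2n\le3T$ queries in total, and we may assume that no label is queried against itself.

Fix a scale $r$ with $F_r\ne\emptyset$ and write $h=h_r$. Condition on the competitor's coins and on the placement outside $F_r$. Initially, call the labels of $F_r$ *hidden* and all others *known*. A query is a *hit* if it involves a hidden label and the positions are exceptional. Here we use Claim 1(a) if one label is hidden and Claim 1(b) if both are. After a hit, both of its labels are known.

We bound the probability of at least $j$ hits. Record the indices of the first $j$ hits and the positions of the labels they make known. The answer to any other query is determined by the crowds of its hidden labels and the positions of its known labels. So the record determines the run up to the $j$-th hit.

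Fix the $j$ indices. Given the earlier part of the record, a hit either prescribes one new position in one of at most $2$ ways, or prescribes two new positions in one of at most $h$ ways. A uniform permutation satisfies $i$ given prescriptions with probability at most $(h-i)!/h!\le(e/h)^i$, and the permutations are independent. Summing over all records,
$$\Pr[\text{at least }j\text{ hits}]\le\binom{3T}{j}\max\Big\{\frac{2e}{h},\ h\cdot\frac{e^2}{h^2}\Big\}^j\le\Big(\frac{3e^3T}{jh}\Big)^j.$$

Take $j=\lceil\eta|F_r|\rceil$. Then $jh>\eta B\ge256T$ and $j>\eta\sqrt B\ge16\sqrt n$, so the probability is at most $4^{-16\sqrt n}$. At most $n$ of the sets $F_r$ are nonempty. Hence, with probability more than $1/2$, every such scale has fewer than $\eta|F_r|$ hits.

The cost is at most $\mathsf{BEST}_{k,t}(T)$ with probability at least $1/2$, so some outcome has both properties. In that outcome, at most $2\eta|F_r|$ labels of $F_r$ become known. A point whose two labels stay hidden is dark, because every assignment was queried. ∎

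*Proof of Theorem 1.* Take the obstruction of Lemma 4 and the solution of Lemma 5, and let $V$ be the cost of that solution. Let $\mathrm{pay}(x)$ be the sum of the $p$-th powers of the assignment lengths of the non-outlier labels at $x$. Then $\sum_x\mathrm{pay}(x)=2V$.

Call a point of $P_r$ *bad* if it is not a dark point of $F_r$. At most $3\eta|P_r|=|P_r|/(q+1)$ points of $P_r$ are bad. We can therefore give each bad point $q$ dark points of the same scale as *sponsors*, using no sponsor twice. Each bad point $x$ is handled by the first case that applies.

- (a) Some sponsor carries two center labels. We open a center at $x$.
- (b) Some sponsor $y$ has a label assigned to a different label. Then $\rho(x)^p\le2^p\,\mathrm{pay}(y)$.
- (c) Otherwise, every sponsor carries an outlier label. We discard $x$.

Case (c) discards at most $2t/q\le\epsilon t$ points. We also discard the at most $t$ points whose two labels are both outliers.

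Let $Y$ be the set of points neither opened nor discarded so far. For $x\in Y$, choose a non-outlier label at $x$, and let $c(x)$ be the position of its center. Put $\mu(x)=\max\{d(x,c(x)),\rho(x)\}$.

Consider each position $c$ that carries a center label. If $c$ is not bad, we open $c$. If $c$ is bad, we open the point given by Fact 1 for $\{x\in Y:c(x)=c\}$, provided that this set is nonempty. Each center from case (a) is paid for by the second center label of a sponsor, so at most $k$ centers are open.

We claim that every $x\in Y$ is within $32\mu(x)$ of an open center in $G$. If $c(x)$ is bad, this is Fact 1. If $c(x)$ is not bad and $c(x)=x$, the distance is zero. In the remaining case, $c(x)\ne x$ is dark or has $\rho(c(x))=0$. Then $\rho(c(x))\le2d(x,c(x))$, and the claim follows from (2).

It remains to bound $\mu$. If $x$ is not bad, then either $x=c(x)$ and it costs nothing, or $\rho(x)\le2d(x,c(x))$ and $\mu(x)^p\le2^p\,\mathrm{pay}(x)$. If $x\in Y$ is bad, it is in case (b), so $\mu(x)^p\le\mathrm{pay}(x)+2^p\,\mathrm{pay}(y)$ for a sponsor $y$. Sponsors are not shared, so the total cost is at most $32^p\cdot2\cdot2^p\cdot2V=4\cdot64^pV$.

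**The running time.** After Line 8, every $|U\cap N(v)|$ is at most $hw/\eta$. By Lemma 1, w.h.p. every $|S\cap N(v)|$ is $O(h\kappa/\eta)$. Since $h|U|\le4B$, each phase makes $O(B\kappa/\eta)$ queries.

In Line 13, charge each pair to the pivot created in the later stage. Stage $h$ creates at most $4B/h$ pivots. By the bound on $|S\cap N(v)|$, each of them is $2r$-adjacent to $O(h\kappa\log n/\eta)$ pivots of stages at most $h$. So every scale makes $\tilde O(B/\eta)$ queries.

We store $U$ and $S$ in buckets indexed by $\pi_{2r}$, together with the bucket sizes. Apart from its queries, a phase then scans each point and each adjacent pair of pivots of scale $2r$ a constant number of times. Those pairs were queried at the previous scale. The total time is $\tilde O(B/\eta)=\tilde O(T/\epsilon^3)$. ∎

### 3.3 An Augmentation

Let $t=0$ and $k<n$. We now remove the need to know $T$, by doubling it until the solution can be certified. This requires a lower bound on $\mathsf{OPT}_k$ that costs no more to compute than the solution did.

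**Theorem 2.** Given $k$ and $\alpha\ge1$, Algorithm 2 below w.h.p. returns $k$ centers and an assignment of cost $O(\alpha)\,\mathsf{OPT}_k$. If $\mathsf{BEST}_{k,0}(T)\le\alpha\,\mathsf{OPT}_k$ for some $T\ge n$, then w.h.p. it runs in time $\tilde O(T+\alpha^2n)$.

Fix $f>0$ and a function $\omega\ge0$ on pairs of points with $\omega(x,x)=0$. Following [MP03], let $b_x[\omega]$ be the solution $b$ of $\sum_y(b-\omega(x,y))_+=f$. For every nonempty $S\subseteq X$,
$$|S|\,b_x[\omega]\le f+\sum_{y\in S}\min\{\omega(x,y),b_x[\omega]\},\tag{3}$$
with equality if $S$ contains every $y$ with $\omega(x,y)<b_x[\omega]$. Hence $b_x[\omega]=\min_S\big(f+\sum_{y\in S}\omega(x,y)\big)/|S|$. In particular, $b_x[\omega]$ is at most $f$ and is monotone in $\omega$.

Put $g(f)=\sum_xb_x[d^p]-fk$. The last formula shows that $g(\lambda f)\ge\lambda g(f)$ for $0<\lambda\le1$.

**Lemma 6.** There is a constant $K_0$ such that the following hold.

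- (a) For all $f>0$, $j\ge1$ and $K\ge1$, we have $\sum_xb_x[Kd^p]\le fj+2^pK\,\mathsf{OPT}_j$.
- (b) Some power of two $f^*\in[1/(2K_0),\,n\Delta^p]$ satisfies $g(f^*)\ge\mathsf{OPT}_k/(20K_0)$.

*Proof.* For (a), apply (3) to each $x$, with $S$ its cluster in an optimal $j$-clustering. Then use $d(x,y)^p\le2^{p-1}(d(x,c)^p+d(y,c)^p)$, where $c$ is the center of $S$.

For (b), write $b_x=b_x[d^p]$, $R_x=b_x^{1/p}$ and $S_x=\{y:d(x,y)<R_x\}$, so that $|S_x|b_x\ge f$. Let $\Lambda=200$ and $K_0=2(5\Lambda)^p$. We first prove
$$\sum_xb_x\ge\min_j\big(fj+\mathsf{OPT}_j/K_0\big).\tag{4}$$

Let $Q_c$ be the closed ball of radius $\Lambda R_c$ around $c$. Call $c$ *low* if $R_y\ge R_c/2$ for all $y\in Q_c$. Starting from any $x$ and repeatedly moving to a violating point, we reach a low point within distance $2\Lambda R_x$ whose radius is at most $R_x$.

Scan the low points in order of increasing radius, and select each one whose ball $Q_c$ misses the balls already selected. If we open any one point in each selected ball, every $x$ has an open point within distance $5\Lambda R_x$. So for (4) it suffices to find, for each selected $c$, a set $A\subseteq Q_c$ and a point $o\in Q_c$ with
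$$\sum_{y\in A}b_y\ge f+\frac1{K_0}\sum_{y\in A}d(y,o)^p.\tag{5}$$

If $\sum_{y\in Q_c}b_y\ge2f$, take $A=Q_c$ and $o=c$. Then (5) holds because $d(y,c)\le2\Lambda R_y$.

Otherwise put $R=R_c$, and call $y$ *dense* if $R_y\le2R$. Consider the shells $\{y:(6i-2)R<d(c,y)\le6iR\}$ for $i=1,\dots,32$. A dense point $y$ in a shell has $S_y\subseteq Q_c$ and
$$\sum_{z\in S_y}b_z\ge\frac{f}{(2R)^p}\Big(\frac R2\Big)^p\ge\frac f{16}.$$
These sets $S_y$ are disjoint for different shells, so some shell $i$ has no dense point. Let $A$ be the closed ball of radius $6iR$ around $c$.

A dense $y\in A$ has $S_y\subseteq A$, so (3) is an equality for $S=A$. Any other $y\in A$ has $|A|b_y\ge2|A|b_c\ge2f$. In both cases,
$$|A|\,b_y\ge f+\frac12\sum_{z\in A}\min\{d(y,z)^p,b_y\}\ge f+\frac1{K_0}\sum_{z\in A}d(y,z)^p,$$
where we used $d(y,z)\le4\Lambda R_y$. Averaging over $y\in A$ gives (5), with $o$ the point $y$ that minimizes the last sum. This proves (4).

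Let $\varphi$ be the lower convex envelope of $j\mapsto\mathsf{OPT}_j$ on $[1,n]$. Lemma 3 gives $\varphi(k)\ge\mathsf{OPT}_k/10$. Since $\varphi(j)\ge n-j$ and $\varphi(n)=0$, the number $\sigma=\varphi(k)-\varphi(k+1)$ lies in $[1,n\Delta^p]$. By convexity, $\mathsf{OPT}_j\ge\varphi(k)-\sigma(j-k)$ for all $j$. So (4) gives $g(\sigma/K_0)\ge\varphi(k)/K_0$. Rounding $\sigma/K_0$ down to a power of two loses a factor of at most two. ∎

We cannot afford to compute $g$. Estimating $\sum_xb_x$ to constant relative error is not enough either, because $fk$ may be far larger than $\mathsf{OPT}_k$. Instead we compute the sum exactly for $\hat d$, and sample only the correction caused by the points we gave up on.

Let $K_1=2\cdot32^p$, $u_x=b_x[\hat d^{\,p}]$ and $u'_x=b_x[K_1d^p]$. Define
$$\hat g(f)=\sum_x\min\{u_x,u'_x\}-fk,\qquad\tau(x)=\min\{\rho(x)^p,f\},\qquad\Gamma_f=\sum_x\tau(x).$$
By monotonicity and Lemma 6(a),
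$$g(f)\le\hat g(f)\le2^pK_1\,\mathsf{OPT}_k.\tag{6}$$

**Lemma 7.** Run Algorithm 1 with the parameters of Theorem 1 for $\epsilon=1$. Then, for any $f>0$ and $0<\theta\le1$, we can w.h.p. estimate $\hat g(f)$ within $\pm\theta\Gamma_f$ in time $\tilde O(T+n/\theta^2)$.

*Proof.* Scanning the adjacent pairs of pivots gives, for all $x$ and $r$, the number of points $r$-adjacent to $x$. These counts determine all the $u_x$. It remains to estimate $\sum_xz_x$, where $z_x=(u_x-u'_x)_+$. Define
$$\mathrm{rank}_y(x)=\big|\{x':\rho(x')\le\rho(x),\ d(x',y)\le d(x,y)\}\big|,$$
and note that $\mathrm{rank}_x(x)=1$. We will split $z_x$ into nonnegative shares $z(x,y)$, computable from the $n$ distances at $x$, such that
$$z(x,y)\le2\cdot16^p\,\tau(y)/\mathrm{rank}_y(x).\tag{7}$$

Assume $z_x>0$. If $u_x\le2\cdot16^p\rho(x)^p$, put all of $z_x$ in $z(x,x)$. Then (7) holds because $z_x\le u_x\le f$.

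Otherwise let $S=\{y:K_1d(x,y)^p<u'_x\}$. By (3) and (2),
$$|S|u'_x=f+K_1\sum_{y\in S}d(x,y)^p,\qquad|S|u_x\le f+16^p\sum_{y\in S}\big(d(x,y)^p+\tau(x)+\tau(y)\big).$$
Therefore $z_x\le16^p\big(\tau(x)+\sum_{y\in S}\tau(y)/|S|\big)$. Split $z_x$ in proportion to these terms, giving the first term to $z(x,x)$.

To prove (7), it now suffices to show $\mathrm{rank}_y(x)\le2|S|$ for $y\in S$. Every $x'$ counted by this rank has $d(x,x')\le2d(x,y)$, so
$$\hat d(x,x')^p\le\max\{32^pd(x,y)^p,\ 16^p\rho(x)^p\}\le u_x/2.$$
The definition of $u_x$ then gives $\mathrm{rank}_y(x)\,u_x/2\le f\le|S|u'_x\le|S|u_x$, as needed.

Let $H_y=\sum_x1/\mathrm{rank}_y(x)$. Among the points with a given value of $\rho$, the $i$-th closest to $y$ has rank at least $i$. So $H_y\le L(1+\ln n)$.

If $\Gamma_f=0$, all shares vanish. Otherwise draw $y$ with probability $\tau(y)/\Gamma_f$, and then draw $x$ with probability $1/(H_y\,\mathrm{rank}_y(x))$. Output $z(x,y)$ divided by the probability of the pair. This takes time $\tilde O(n)$. The output has mean $\sum_xz_x$, and by (7) it lies in $[0,\tilde O(\Gamma_f)]$. By Hoeffding's inequality, the average of $\tilde O(1/\theta^2)$ trials is accurate enough. ∎

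**Algorithm 2: Self-Stopping$(X,k,\alpha)$.** Let $K_2$ be a large constant and $\theta=1/(K_2\alpha)$. For $T=n,2n,4n,\dots$:

1. Build $G$ as in Theorem 1 with $\epsilon=1$. Use Lemma 2 to find $k$ centers, and let $V_T$ be their cost in $G$.
2. For each power of two $f\in[1/(2K_0),n\Delta^p]$, compute the estimate $E_f$ of Lemma 7. Let $\mathrm{LB}=\max_f(E_f-\theta\Gamma_f)$.
3. If $V_T\le K_2\,\alpha\cdot\mathrm{LB}$ or $T\ge n^2$, return the solution.

*Proof of Theorem 2.* By (6), $\mathrm{LB}=O(\mathsf{OPT}_k)$, so a solution that passes the test is an $O(\alpha)$-approximation. If $T\ge n^2$, every $B$-obstruction is empty. Then $\rho\equiv0$ and $d_G\le16d$, so the solution is again good enough.

We next show that the test is passed whenever
$$\mathsf{OPT}_k(G)\le4\cdot64^p\alpha\,\mathsf{OPT}_k\qquad\text{and}\qquad\Gamma_{f^*}\le6\cdot2^p\alpha\,\mathsf{OPT}_k.\tag{8}$$
Indeed, (8) gives $V_T=O(\alpha)\mathsf{OPT}_k$. For large $K_2$ it also gives $\mathrm{LB}\ge g(f^*)-2\theta\Gamma_{f^*}\ge\mathsf{OPT}_k/(40K_0)$.

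Now suppose $\mathsf{BEST}_{k,0}(T)\le\alpha\,\mathsf{OPT}_k$. The first part of (8) follows from Theorem 1. For the second, take the solution of Lemma 5, of cost $V\le\alpha\,\mathsf{OPT}_k$. Let $j$ be the number of dark points that carry two center labels. The center labels occupy at most $k-j$ positions, so $\mathsf{OPT}_{k-j}\le V$. Lemma 6(a) and $g(f^*)\ge0$ then give $f^*j\le2^pV$.

Every other dark point $x$ has $\rho(x)^p\le2^p\,\mathrm{pay}(x)$. At least half of each $P_r$ is dark, and $\tau$ is constant on $P_r$. Hence $\Gamma_{f^*}\le2(2^pV+2^p\cdot2V)=6\cdot2^pV$.

Since $\mathsf{BEST}$ is nonincreasing in $T$, the algorithm stops before its budget reaches $2T$. Each of the $O(\log n)$ iterations takes time $\tilde O(T+\alpha^2n)$. ∎

## 4 Distributed Clustering with Outliers

We now consider the one-round coordinator model of [CSZ18]. Each point is sent independently to a uniformly random one of $s\le n$ sites, and site $i$ receives the set $A_i$. The sites know $n,s,\Delta,k,t$ and two parameters $T\ge n$ and $m$. A weighted point costs one unit of communication, and the coordinator can evaluate distances between the points it receives. Failure probabilities at the sites are set using the global $n$.

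**Algorithm 3: Distributed-Explore.** Let $c$ be a large constant. Put $B=4096T$, $\beta=cL\log n$ and $m'=\lceil256m/s\rceil$.

1. Site $i$ computes $G_i=$ Explore$(A_i,B_i,1/4)$, where $B_i=\max\{64|A_i|,\ 1024B/s,\ 64\beta^2\}$.
2. It applies Lemma 2 to $G_i$ with $k+m'+\lceil2t/s+c\log n\rceil$ centers, or takes all of $A_i$ if that is fewer. It sends the centers, weighted by the sizes of their clusters.
3. The coordinator runs a $\gamma$-approximation for $(k,t)$-median/means on the union, viewed as a multiset of $n$ points. Discarding one unit of weight discards one of the points it represents.

**Theorem 3.** Let $m\ge1$. Algorithm 3 uses one round and $O(s(k+\log n)+t+m)$ communication. W.h.p., each site runs in time $\tilde O(T/s)$, and the output has at most $k$ centers, at most $t$ outliers and cost
$$O(\gamma)\cdot\big(\mathsf{OPT}_{k,t}+\mathsf{BEST}_{m,0}(T)\big).$$
If $T\ge nk$ and $m\ge t$, the cost is $O(\gamma)\cdot\mathsf{OPT}_{k,t}$.

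The last sentence recovers the random-partition guarantee of [CSZ18], up to logarithmic factors in the time. The speedup by a factor of $s$ comes from the next lemma, which says that an obstruction at one site implies a proportionally larger one in $X$.

**Lemma 8.** W.h.p. over the partition, the following holds for every site $i$. For every $B_i$-obstruction $(F_r)$ in $A_i$ whose crowd sizes are powers of two, $X$ has a $B$-obstruction $(Z_r)$ with $|Z_{\ge r}|\ge s|F_{\ge r}|/64$ for all $r$.

*Proof.* A *plan* assigns a crowd size and a target to some of the scales. Both are powers of two, and $2\le\text{size}\le\text{target}\le n^2$. Given a plan, build sets $Y_r\subseteq X$ from the largest scale down, by a fixed rule. At scale $r$, add $r$-crowds of the given size, disjoint from everything chosen before, until the target is reached or no such crowd exists. Call $r$ *stuck* if the target is not reached.

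These sets do not depend on the partition, and there are at most $(2\log n+2)^{2L}$ plans. By Lemma 1, w.h.p.
$$|Y_{\ge r}\cap A_i|\le2|Y_{\ge r}|/s+\beta\qquad\text{for all plans, scales and sites.}$$

Now take $(F_r)$. Its crowd sizes exceed $64$, since $B_i\ge64|A_i|$. For each nonempty $F_r$, use crowd size $h_r/32$, and let the target be the power of two in $(s|F_r|/32,\ s|F_r|/16]$.

If $r$ is stuck, then at least half of every crowd of $F_r$ lies in $Y_{\ge r}$, since otherwise another crowd could be added. So whenever $F_{\ge r}\ne\emptyset$,
$$\sum_{\text{stuck }r'\ge r}|F_{r'}|\le2|Y_{\ge r}\cap A_i|\le\frac{|F_{\ge r}|}4+2\beta\le\frac{|F_{\ge r}|}2.$$
The last step uses $|F_{\ge r}|>\sqrt{B_i}\ge8\beta$.

Let $Z_r=Y_r$ at the scales that reached their target, and $Z_r=\emptyset$ elsewhere. The size bound follows. The family is a $B$-obstruction, because each nonempty $Z_r$ has $(h_r/32)|Z_r|>sB_i/1024\ge B$. ∎

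*Proof of Theorem 3.* The communication bound is immediate. The time bound holds because w.h.p. $|A_i|=O(n/s+\log n)$.

Let $V=\mathsf{BEST}_{m,0}(T)$. We claim that every $B$-obstruction $(Z_r)$ of $X$ satisfies
$$\sum_rr^p\big(|Z_{\ge r}|/2-m\big)_+=O(V).\tag{9}$$
Apply Lemma 5 with $\eta=1/4$, with $m$ centers and with no outliers. At least half of $Z_{\ge r}$ is dark, and at most $m$ points carry a center label. So at least $|Z_{\ge r}|/2-m$ labels travel more than $r/2$. Summing the geometric series over scales gives (9).

If $T\ge nk$ and $m\ge t$, then (9) also holds with $V=\mathsf{OPT}_{k,t}$. In that case every crowd has more than $2k$ points, and each optimal center is within $r/2$ of at most one point of an $r$-crowd. So at least $|Z_{\ge r}|/2-t$ optimal inliers are farther than $r/2$ from the optimal centers.

Fix a site. Lemmas 4 and 8 give a $B$-obstruction of $X$ with $|P_{\ge r}|\le128|Z_{\ge r}|/s$, where the sets $P_r$ are those of the site. Open the $m'$ points of largest $\rho$. By (9), the sum of $\rho^p$ over the other points of the site is at most
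$$\sum_rr^p\big(|P_{\ge r}|-m'\big)_+=O(V/s).$$

Also open the outliers of a fixed optimal $(k,t)$-solution that lie in $A_i$. W.h.p. there are at most $2t/s+c\log n$ of them. Serve the rest of each optimal cluster from one center, using Fact 1. This solution respects the budget of Step 2. Summing over the sites, the total cost of moving all points to their representatives is $O(\mathsf{OPT}_{k,t}+V)$.

The rest is the usual two-level argument [GMMMO03, GLZ17]. Since $(a+b)^p\le2(a^p+b^p)$, any solution transfers between $X$ and the multiset of representatives, with cost at most twice the sum of its own cost and the moving cost. Restricting the centers to the representatives loses a further factor of at most $2^p$. The theorem follows. ∎

## 5 Examples

We report no experiments. Instead we work out the running time on some natural kinds of data.

**Corollary 2.** Fix an optimal $k$-clustering and split its centers into two groups, either of which may be empty. Suppose the first group has doubling dimension at most $\mathrm{dim}$. Let $n_1\ge n_2\ge\cdots$ be the cluster sizes of the second group, and put $W=\sum_ii\,n_i$. For a large enough absolute constant $\alpha$, Algorithm 2 w.h.p. returns a constant approximation in time $\tilde O(2^{O(\mathrm{dim})}n+W)$.

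*Proof.* Take the obstruction of Lemma 4. Call $x\in F_r$ *tight* if it is within $r/4$ of its optimal center. The centers of two tight points of one crowd are at distance between $r/2$ and $29r$. So they are distinct, and at most $\lambda=2^{O(\mathrm{dim})}$ tight points of a crowd have their center in the first group.

Suppose $B\ge8\lambda n+32W$, so that $h_r>8\lambda$. We count the tight points of $F_r$ in three parts:

- The first group accounts for at most $|F_r|/8$.
- The clusters of index at most $h_r/8$ account for at most $|F_r|/8$.
- The remaining clusters contain at most $8W/h_r\le|F_r|/4$ points in total.

Thus at least half of $F_r$ is not tight, and $\sum_x\rho(x)^p\le4^{p+1}\mathsf{OPT}_k$. Together with Fact 1, this gives (8), so the algorithm stops. ∎

For example, cluster sizes proportional to $1/i^2$ give time $\tilde O(n)$ for every $k$. A dataset with $j$ large clusters and $k-j$ singletons takes time $\tilde O(nj+k^2)$.

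The term $W$ is tight up to logarithmic factors for every list of sizes $n_1\ge\cdots\ge n_k$. Put distance $1$ inside clusters and $2r$ between them, for a power of two $r$. Some index $h$ has $h^2n_h\ge W/(1+\ln k)$. If $h=1$, then $W=\tilde O(n)$ and there is nothing to prove. Otherwise, the $h$ largest clusters contain $n_h$ disjoint $r$-crowds of size $h$.

For $n\le T<h^2n_h/4096$, Lemma 5 with $\eta=1/4$ gives a dark point. Either one of its labels travels more than $r/2$, or it carries two center labels and some cluster has no center. So $\mathsf{BEST}_{k,0}(T)=\Omega(r^p)$, while $\mathsf{OPT}_k\le n$. Taking $r$ of order $n^2$ shows that no $T$-competitor achieves a constant ratio.
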